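# The Optimal Learning Curve of Large Gaussian Ring Networks With Subquadratic Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how accurately a ring of nodes can estimate an $M$-dimensional vector when each link carries $o(M^2)$ bits per cycle. The strategy may be nonlinear and randomized, and the nodes have unlimited memory and computing power. The model has a static Gaussian parameter, independent Gaussian regressors and noise, and known statistics that are piecewise constant around the ring. The network size grows in proportion to $M$, and the number of cycles is arbitrary but fixed. In this limit, the least mean-square error at every node and cycle is given by a matrix integral equation with a delay of one cycle. A message-passing recursion attains it with $2M$ scalars per link, and any fixed improvement costs $\Omega(M^2)$ bits. For identical nodes with white regressors, tuned incremental LMS is optimal during the first cycle and strictly suboptimal afterwards. It also follows that, for a fixed condition number $\kappa$ and small fixed $\epsilon$, solving least-squares problems to relative accuracy $\epsilon$ with subquadratic communication takes $\Omega(\sqrt\kappa\,\ln(1/\epsilon))$ cycles.**

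***Index Terms*—Adaptive networks, communication complexity, incremental algorithm, least squares, message passing, performance limits.**

## I. Introduction

In an incremental network, one message travels around a ring and each node revises it in the light of its own measurements. Lopes and Sayed [1] made such a network adaptive by letting the message be an estimate of the unknown $M\times1$ vector and the revision be a least-mean-squares (LMS) update. Their benchmark was the accuracy available to a node that sees all the data. Their argument for LMS was its cost: it sends $M$ scalars per link, whereas least-squares schemes such as [2] send on the order of $M^2$.

This leaves open how much accuracy the cheaper link must give up. A node could store its data, revisit it in every cycle, and transmit gradients, low-rank sketches, or any other code. We find the best mean-square performance over all such strategies for large networks with Gaussian data.

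### A. Known Limits

For fixed $M$, distributed estimators are known to match centralized ones as the step size vanishes or time grows [3], [4]. These results do not describe the period in which the number of samples is comparable to $M$.

Information-theoretic bounds such as [5], [6] identify, up to constant or logarithmic factors, the loss caused by sending fewer than about $M$ bits per node. Quadratic lower bounds on memory or total communication are known for certain linear systems [7], [8], but they do not give the error as a function of the number of rounds. For a single pass, Sharan, Sidford, and Valiant [9] showed that $M^2/4$ bits of memory force $\Omega(M\log\log(1/\epsilon))$ samples in nearly noiseless regression.

Bounds that follow the error from round to round have restricted the algorithm. Arjevani and Shamir [10] prove round lower bounds under a structural assumption on the local updates, and treat unrestricted messages for one round. The bounds of [11] concern matrix–vector queries. Closest to our result, Celentano, Montanari, and Wu [12] prove that Bayesian approximate message passing (AMP) is optimal, iteration by iteration, among first-order methods. We know of no earlier exact multi-round result that limits only the length of the messages.

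### B. Message Passing

The strategy that attains our bound is a sequential form of AMP [13], related to expectation propagation [14]. Sequential schedules appear in [15], [16], and we analyze ours by the conditioning method of [17], [18]. We claim no novelty for these ideas. The main new result is the converse, which shows that no other use of the links does better.

### C. Contributions

Under the Gaussian model of Section II-A, as $M\to\infty$ with a fixed number of cycles, we obtain:

1) the exact optimal error at every node and cycle among all strategies with $o(M^2)$ bits per link, allowing noncommuting covariance matrices (Theorem 1);
2) the corresponding result for a fixed number of nodes with many samples each (Proposition 1);
3) the position of incremental LMS and of the centralized estimator relative to this optimum, for identical nodes with white regressors (Corollary 1);
4) a lower bound on the number of cycles needed by any least-squares solver with subquadratic communication (Corollary 2).

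The idea of the converse is as follows. A group of nodes knows both a posterior mean and a random posterior covariance matrix. A short message can convey the mean, but almost nothing about the fluctuations of the matrix. We turn this into an entropy inequality and show that it survives repeated interaction.

### D. Notation and Paper Organization

Regressors are rows and other vectors are columns. All quantities are real. We write $\|x\|_\Sigma^2=x^T\Sigma x$, and $\|\cdot\|$, $\|\cdot\|_F$ for the spectral and Frobenius norms of matrices. Differential entropy, mutual information, and relative entropy are $h(\cdot)$, $I(\cdot\,;\cdot)$, and $D(\cdot\|\cdot)$, in nats. For random vectors, $x\approx x'$ means $E\|x-x'\|^2=o(M)$.

Section II gives the model and the strategy. Section III proves optimality, Section IV draws consequences, and Section V discusses the scope. Two standard calculations are carried out in the appendices.

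## II. Estimation Problem and an Incremental Solution With Data Reuse

### A. Data Model and Assumptions

The ring has $N=\alpha M$ nodes and runs for $T$ cycles. The message reaches node $k$ in cycle $i$ at time $t=i-1+k/N$. The constants $T$, $C$, $L_0$, and $\nu_i$ do not depend on $M$, and $1/C\le\alpha\le C$.

A1) The unknown vector is $w\sim\mathcal N(0,I_M)$.

A2) A sample at node $k$ is a pair $(d,u)$ with
$$d=uw+v,\qquad u\sim\mathcal N\big(0,R(k/N)/M\big),\qquad v\sim\mathcal N(0,1).\tag{1}$$
All regressors and noises are independent of each other and of $w$.

A3) The known profile $R(t)\succeq0$ has period one and is constant on each interval $((\ell-1)/L_0,\ell/L_0]$. It satisfies $\|R(t)\|\le C$ and $\operatorname{Tr}R(t)\ge M/C$.

A4) By cycle $i$, each node has collected $\nu_i$ samples, where $1\le\nu_1\le\cdots\le\nu_T$. We put $\nu(t)=\nu_{\lceil t\rceil}$.

The streaming setting of [1] is $\nu_i=i$, and $\nu_i=1$ describes a fixed data set. In the notation of [1], $w^o=w/\sqrt M$ and $R(k/N)=R_{u,k}/\sigma_{v,k}^2$. The mean-square deviation (MSD) and the excess mean-square error of an estimate $\psi$ are then $M^{-1}E\|w-\psi\|_\Sigma^2$ with $\Sigma=I$ and $\Sigma=R_{u,k}$, respectively.

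### B. Admissible Strategies

In a *$K$-bit strategy*, each node in turn sends its successor one of $2^K$ messages. This message and the node's estimate may be any measurable functions of the samples it has collected, all messages it has received, and shared random numbers independent of the data and of $w$.

### C. Incremental Recursion

For $\Gamma\succeq I$, define
$$\beta(R,\Gamma)=\frac1{1+M^{-1}\operatorname{Tr}(R\Gamma^{-1})}.\tag{2}$$

Let $L$ be a multiple of $L_0$. Divide the ring into $L$ *arcs* according to the interval $((\ell-1)/L,\ell/L]$ that contains $k/N$. Number the successive visits to arcs by $q=1,\dots,LT$. The arc of visit $q$ has profile value $R_q$ and holds $a_qM$ samples, where $a_q=\alpha\nu(q/L)/L+O(1/M)$.

Each sample $j$ is stored with scalars $e_j,\beta_j$ and a vector $c_j$, all initially zero. The network maintains
$$\phi=\sum_jc_j,\qquad\Gamma=I+\frac1M\sum_j\beta_jR^{(j)},$$
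where $R^{(j)}$ is the profile value for sample $j$. In one *step*, an arc with profile value $R$ sets $\psi=\Gamma^{-1}\phi$ and $\beta=\beta(R,\Gamma)$. For each of its samples it then performs
$$\boxed{\begin{aligned}e_j&\leftarrow\beta\,(d_j-u_j\psi)+(1-\beta)\,e_j\\ c_j&\leftarrow u_j^Te_j+(\beta/M)R\psi,\qquad\beta_j\leftarrow\beta.\end{aligned}}\tag{3}$$

Our ring strategy makes one step per visit. The matrices $\Gamma$ are deterministic and can be computed in advance. The first node of the arc computes $\psi$. Each node of the arc reports $\psi$ as its estimate, adds the changes in its $c_j$ to $\phi$, and forwards the $2M$ scalars $(\psi,\phi)$.

For a single new sample, (3) changes the estimate by $\beta\,\Gamma_{\rm new}^{-1}u^T(d-u\psi)$. With white regressors this is the LMS update of [1]. On later visits, (3) replaces a sample's old contribution by one computed from a better estimate.

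## III. Performance Analysis

We first analyze (3). We then compare an arbitrary strategy with a reference conversation built from (3), and show that the strategy adds only $o(M)$ nats about $w$ to that conversation. The outcome is Theorem 1 in Section III-F. Until that subsection, $L$ is fixed.

### A. Behavior of the Recursion

Write $u_j=\bar u_jR^{1/2}$ with $\bar u_j\sim\mathcal N(0,I/M)$. In the analysis we count $\bar u_j$ as part of the node's data. Then $c_j=R^{1/2}\bar c_j$, where $\bar c_j=\bar u_j^Te_j+(\beta/M)R^{1/2}\psi$.

Let $y^\circ$ and $\Delta$ be the changes in $\sum_j\bar c_j$ and $M^{-1}\sum_j\beta_j$ during a step. We allow a small added noise, so that a step acts as
$$y=y^\circ+\sqrt\delta\,\zeta,\qquad\phi\leftarrow\phi+R^{1/2}y,\qquad\Gamma\leftarrow\Gamma+\Delta R.\tag{4}$$
Here $\zeta$ is a fresh standard Gaussian vector. The case $\delta=0$ is (3).

*Lemma 1:* Suppose each visit consists of a fixed number of steps, and the deterministic variance $\delta$ of each step tends to zero as $M\to\infty$. Then each $\Delta$ is bounded below by a positive constant, and
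$$y^\circ\approx\Delta R^{1/2}w+\sqrt\Delta\,\xi.\tag{5}$$
The vector $\xi\sim\mathcal N(0,I)$ is independent of the collection formed by $w$, the earlier $y$'s and $\xi$'s, and the data of the other arcs. After each step,
$$w-\Gamma^{-1}\phi\approx\Gamma^{-1}\Big(w-\sum_{\text{steps so far}}\sqrt\Delta\,R^{1/2}\xi\Big)\sim\mathcal N(0,\Gamma^{-1}).\tag{6}$$

The proof is in Appendix A.

### B. Inference Within One Arc

The following facts from random matrix theory are of the type found in [19], [20]. Appendix B derives them in the form we need.

*Lemma 2:* Let $U$ have $n=aM$ independent rows with law $\mathcal N(0,R/M)$. Let $B\succeq I$ be deterministic, with $a$, $\|R\|$, and $\|B\|$ bounded, and put $P=(B+U^TU)^{-1}$. The map
$$F(x)=M^{-1}\operatorname{Tr}R\Big(B+\frac{aR}{1+x}\Big)^{-1},\qquad x\ge0,$$
is a contraction in the variable $\ln(1+x)$, uniformly in $M$. Let $\tau$ be its fixed point and $\Gamma=B+aR/(1+\tau)$. For deterministic $\Sigma$ of bounded norm,
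$$M^{-1}\operatorname{Tr}\Sigma(P-\Gamma^{-1})\to0\quad\text{in mean square}.\tag{7}$$
Moreover,
$$E\ln\det P^{-1}=\ln\det\Gamma+n\,\omega(\tau)+o(M),\qquad\omega(\tau)\triangleq\ln(1+\tau)-\frac\tau{1+\tau}.\tag{8}$$

We use these fixed points to define matrices $\Gamma_q^\star$ recursively:
$$\Gamma_q^\star=I+\sum_{j=(q-L)_++1}^qa_j\,\beta(R_j,\Gamma_j^\star)\,R_j.\tag{9}$$

### C. Two Information Inequalities

Call a sequence of messages a *conversation* if each message is produced by a prescribed arc from its current data, the earlier messages of that sequence, and fresh independent noise.

The first inequality rests on the product structure of conversations. The same structure underlies the comparison of internal and external information in [21].

*Lemma 3:* Let $G$ be a conversation. Let $\Pi=(\pi_1,\pi_2,\dots)$ be a finite conversation whose messages are deterministic and take finitely many values. Let $X$ be the data of one arc, including all the data that this arc used in $G$ and $\Pi$. Then
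$$I(w;\Pi\mid G,X)\le I(w;\Pi\mid G).$$

*Proof:* Let $X'$ be the data of the other arcs. Given $w$, the variables $X$ and $X'$ are independent. Conditioning on a further message multiplies their joint law by a factor that depends on only one of them. Hence they remain independent given $(w,V)$, where $V=(G,\pi_1,\dots,\pi_{j-1})$.

If our arc sends $\pi_j$, then $I(w;\pi_j\mid V,X)=0$. Otherwise $\pi_j$ is independent of $X$ given $(w,V)$, so
$$I(w;\pi_j\mid V,X)\le I(w,X;\pi_j\mid V)=I(w;\pi_j\mid V).$$
Summing over $j$ gives the claim. ∎

The second inequality is where the scale $M^2$ enters.

*Lemma 4:* In the setting of Lemma 2, let $S$ be a random element with $I(U;S)=o(M^2)$. Let $z,z'$ be random vectors such that $z'\sim\mathcal N(0,P)$ given $(U,S)$, and $E\|z-z'\|_{P^{-1}}^2=o(M)$. Then
$$I(z;U\mid S)\ge\tfrac n2\,\omega(\tau)-o(M).\tag{10}$$

*Proof:* Choose positive integers $r=o(M)$ with $I(U;S)=o(rM)$. Given $(U,S)$, draw $r$ independent copies of $(z,z')$, and arrange them as the columns of $M\times r$ matrices $Z,Z'$. Conditional independence gives
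$$I(Z;U)\le I(S;U)+I(Z;U\mid S)\le o(rM)+r\,I(z;U\mid S).\tag{11}$$

Put $W=R^{1/2}Z/\sqrt M$, define $W'$ similarly, and let
$$\Psi(U,Z)=\tfrac n2\ln\det(I+W^TW)-\tfrac12\|UZ\|_F^2.$$
For each fixed $Z$, the Gaussian average of $e^\Psi$ over $U$ equals one. The variational formula for relative entropy therefore gives $I(Z;U)\ge E\Psi$.

We evaluate the two terms of $E\Psi$. By (7),
$$E\|Uz'\|^2=M-E\operatorname{Tr}BP=\frac{n\tau}{1+\tau}+o(M).$$
Since $U^TU\preceq P^{-1}$, the same expression holds for $E\|Uz\|^2$.

The gradient of $W\mapsto\ln\det(I+W^TW)$ has singular values at most one. This function is therefore $\sqrt r$-Lipschitz in the Frobenius norm. Since $P^{-1}\succeq I$, we have $E\|W-W'\|_F^2=o(r)$. Replacing $W$ by $W'$ thus changes the expected log-determinant by $o(r)$.

Given $U$, the matrix $W'^TW'$ has mean $M^{-1}\operatorname{Tr}(RP)\,I$, and its entries have variance $O(1/M)$. By (7),
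$$E\|W'^TW'-\tau I\|_F^2=O(r^2/M)+o(r)=o(r).$$
Hence $E\ln\det(I+W^TW)=r\ln(1+\tau)+o(r)$, and $E\Psi=rn\,\omega(\tau)/2+o(rM)$. Substituting in (11) and dividing by $r$ proves (10). ∎

### D. A Reference Conversation

Let each visit consist of $J$ consecutive noisy steps (4). Let $G_q$ list all the vectors $y$ produced through visit $q$, and let $\phi_q,\Gamma_q$ be the values at the end of that visit. Since $\phi$ is a function of the earlier $y$'s, $G_q$ is a conversation. It is used only in the proof.

Choose the variances one step at a time. If $M\rho$ is the mean-square difference between the two sides of (5), take $\delta=\max(\sqrt\rho,1/M)$. The number $\rho$ depends only on the earlier choices, so Lemma 1 gives $\delta\to0$ and $\rho/\delta\to0$. We record three properties, first for fixed $J$.

*Entropy.* By (6), $E\|w-\Gamma_q^{-1}\phi_q\|_{\Gamma_q}^2=M+o(M)$. The Gaussian bound on entropy yields
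$$h(w\mid G_q)\le\tfrac12\ln\det(2\pi e\,\Gamma_q^{-1})+o(M).\tag{12}$$

*Information content.* Each $y$ is the output of a Gaussian channel with input energy $O(M)$ and noise variance at least $1/M$. It therefore carries $O(M\ln M)$ nats. If $\mathcal D$ denotes all the data, then
$$I(\mathcal D;G_q)=o(M^2).\tag{13}$$

*Posterior of the next arc.* Let $X$ be the data held by the arc of visit $q$, with regressor matrix $U$ and measurement vector $d$. Define
$$B=I+{\sum}'\Delta R,\qquad P=(B+U^TU)^{-1},\qquad m=P\Big({\sum}'R^{1/2}y+U^Td\Big),$$
where $\sum'$ runs over the earlier steps of the *other* arcs. We claim that
$$E\,D\big(p(w\mid G_{q-1},X)\,\big\|\,\mathcal N(m,P)\big)=o(M).\tag{14}$$

Consider a step of another arc, and condition on $w$, $X$, and the earlier $y$'s. By (5) and the joint convexity of $D$, the conditional law of $y$ has expected relative entropy at most $M\rho/(2\delta)=o(M)$ with respect to $\mathcal N(\Delta R^{1/2}w,(\Delta+\delta)I)$. Replacing this covariance by $\Delta I$ adds at most
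$$\frac{\delta}{2\Delta^2}\,E\|y-\Delta R^{1/2}w\|^2=o(M).$$

Let $Q$ be the law of $(w,X,G_{q-1})$ obtained by drawing every such $y$ from $\mathcal N(\Delta R^{1/2}w,\Delta I)$, while the arc of visit $q$ behaves as before. By the chain rule, the true law has relative entropy $o(M)$ with respect to $Q$.

The arc's own messages depend only on $X$, the earlier $y$'s, and fresh noise, so they contribute no factor involving $w$. The posterior of $w$ under $Q$ is therefore exactly $\mathcal N(m,P)$. A second use of the chain rule proves (14).

Since (12)–(14) hold for each fixed $J$, they also hold when $J=J(M)\to\infty$ slowly enough. We fix such a sequence.

After the first step of visit $q$, the matrix $\Gamma$ has the form $B+a_qR_q/(1+x)$. Each further step applies the contraction $F$ of Lemma 2 to $x$. Thus $\Gamma_q$ is within $o(1)$ in norm of the matrix that Lemma 2 associates with $B$. Since $F$ is uniformly Lipschitz in $B$, so is its fixed point. Induction on $q$ gives
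$$\|\Gamma_q-\Gamma_q^\star\|\to0.\tag{15}$$

### E. Lower Bound for an Arbitrary Strategy

Take any $K$-bit strategy with $K=o(M^2)$. To bound the error of a given estimate from below, we may fix the shared random numbers at a value that does at least as well as their average.

Let $\pi_q$ be the message leaving the arc at the end of visit $q$, and let $\Pi_q=(\pi_1,\dots,\pi_q)$. An arc can simulate its internal links, so $\Pi_q$ is a deterministic conversation. Its entropy is at most $LTK\ln2=o(M^2)$. We prove by induction that
$$\boxed{I(w;\Pi_q\mid G_q)=o(M).}\tag{16}$$

The case $q=0$ is trivial. Assume (16) for $q-1$. Keep the notation of (14), and put $\mathcal A=(X,G_{q-1},\Pi_{q-1})$. Because $m$ and $P$ are functions of $(X,G_{q-1})$,
$$\begin{aligned}E\,D\big(p(w\mid\mathcal A)\,\|\,\mathcal N(m,P)\big)={}&I(w;\Pi_{q-1}\mid G_{q-1},X)\\&+E\,D\big(p(w\mid G_{q-1},X)\,\|\,\mathcal N(m,P)\big)=o(M).\end{aligned}\tag{17}$$
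The last equality uses Lemma 3, the induction hypothesis, and (14).

Talagrand's inequality [22] states that any law $p$ can be coupled with $\mathcal N(m,P)$ so that the mean-square distance, weighted by $P^{-1}$, is at most $2D(p\|\mathcal N(m,P))$. Applied conditionally on $\mathcal A$, it gives a vector $z'$ with
$$z'\mid\mathcal A\sim\mathcal N(0,P),\qquad E\|w-m-z'\|_{P^{-1}}^2=o(M).\tag{18}$$
In particular, $E\|m\|^2=O(M)$ and $E\|w-m\|_{P^{-1}}^2=M+o(M)$. Writing out the relative entropy in (17) now gives
$$h(w\mid\mathcal A)=\tfrac12E\ln\det(2\pi eP)+o(M).\tag{19}$$

Let $\hat m=m+\zeta'/\sqrt M$, with $\zeta'$ a fresh standard Gaussian vector, and put $S=(G_q,\Pi_q,\hat m)$. The vector $\hat m$ carries $O(M\ln M)$ nats. Together with (13) and the entropy bound on $\Pi_q$, this gives
$$I(U;S)\le I(\mathcal D;S)=o(M^2).$$

The pair $(U,S)$ is a function of $\mathcal A$ and fresh noise. Hence $z'\sim\mathcal N(0,P)$ given $(U,S)$, and $h(w\mid U,S)\ge h(w\mid\mathcal A)$. Also $E\|\hat m-m\|^2_{P^{-1}}=O(1)$. Lemma 4 therefore applies to $z=w-\hat m$, and
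$$\begin{aligned}h(w\mid G_q,\Pi_q)&\ge h(w\mid S)=h(w\mid U,S)+I(z;U\mid S)\\&\ge\tfrac12E\ln\det(2\pi eP)+\tfrac n2\,\omega(\tau)-o(M)\\&=\tfrac12\ln\det(2\pi e\,\Gamma_q^{-1})-o(M).\end{aligned}\tag{20}$$
In the last line, the term $n\,\omega(\tau)/2$ cancels by (8). Subtracting (20) from (12) proves (16) for $q$.

Thus (18) holds at every visit. Any estimate $\psi$ formed during visit $q$ is a function of $\mathcal A$, so
$$E\|m+z'-\psi\|_\Sigma^2\ge E\operatorname{Tr}\Sigma P.$$
For $0\preceq\Sigma\preceq I$, the triangle inequality, (18), (7), and (15) give
$$E\|w-\psi\|_\Sigma^2\ge\operatorname{Tr}\Sigma(\Gamma_q^\star)^{-1}-o(M).\tag{21}$$

The argument placed no limit on communication inside an arc. Conversely, an arc that pools its data can carry out the $J$ steps locally and forward only $\phi$. By (6) and (15), this attains (21) when $J$ grows slowly enough. We have proved the following.

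*Proposition 1:* Assume A1)–A4), fix $L$, and merge each arc into a single node. Every $K$-bit strategy on the resulting $L$-node ring, with $K=o(M^2)$, satisfies (21) at visit $q$. A strategy that passes $M$ scalars attains equality up to $o(M)$.

### F. The Optimal Learning Curve

Consider the equation
$$\boxed{\Gamma(t)=I+\alpha\int_{(t-1)_+}^t\frac{\nu(x)\,R(x)}{1+M^{-1}\operatorname{Tr}\big(R(x)\Gamma(x)^{-1}\big)}\,dx.}\tag{22}$$
For $\Gamma,\Gamma'\succeq I$, we have $|\beta(R,\Gamma)-\beta(R,\Gamma')|\le C\|\Gamma-\Gamma'\|$. Picard iteration therefore gives a unique solution with $\Gamma(t)\succeq I$ on $[0,T]$. It is Lipschitz in $t$, uniformly in $M$.

Recursion (9) is a discretization of (22). The matrices of the ring strategy in Section II-C satisfy the same recursion with $\beta(R_j,\Gamma_{j-1})$ in the $j$th term. In both cases, consecutive matrices differ by $O(1/L)$. For either sequence, the distance $\varepsilon_q$ from the $q$th matrix to $\Gamma(q/L)$ thus satisfies
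$$\varepsilon_q\le\frac{C'}L\Big(1+\sum_{j<q}\varepsilon_j\Big)+o(1),$$
with $C'$ independent of $L$ and $M$. The discrete Gronwall inequality gives
$$\max_q\varepsilon_q\le C'e^{C'T}/L+o(1).\tag{23}$$

Bound (21) holds for every fixed multiple $L$ of $L_0$. Letting $M\to\infty$ and then $L\to\infty$ turns it into a bound in terms of $\Gamma(t)$. In the other direction, (6) and (23) show that the ring strategy attains this bound if $L$ grows slowly enough with $M$.

It remains to count bits. Round each transmitted scalar to a multiple of $M^{-2}$ and clip it at $\pm M^2$. For fixed $L$, rounding perturbs $\psi$ and $\phi$ by $O(M^{-1/2})$ in norm per step. The recursion is linear, with coefficients bounded by polynomials in the norms of the regressor matrices, so the final effect is negligible. The transmitted scalars are $O(M)$ in every $L^p$ norm. Clipping therefore has probability smaller than any power of $1/M$, and the clipped estimates are polynomially bounded.

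These facts establish the main result.

*Theorem 1:* Assume A1)–A4), with $T$ fixed and $M\to\infty$, and let $\Gamma(\cdot)$ solve (22). Let $\psi_k^{(i)}$ be the estimate of any node $k$ in any cycle $i\le T$. Put $t=i-1+k/N$, and let $0\preceq\Sigma\preceq I$ be deterministic.

a) Every $K$-bit strategy with $K=o(M^2)$ satisfies
$$\frac1M E\|w-\psi_k^{(i)}\|_\Sigma^2\ge\frac1M\operatorname{Tr}\Sigma\,\Gamma(t)^{-1}-o(1).$$

b) Strategy (3), with $L$ growing slowly enough, attains equality up to $o(1)$ for all $k$, $i$, and $\Sigma$ simultaneously. It sends $2M$ scalars of $O(\log M)$ bits each per link and cycle.

In this model, then, all link budgets between order $M\log M$ and $o(M^2)$ bits give the same limiting accuracy. Improving the normalized error by any fixed amount, at even one node and cycle, requires $\Omega(M^2)$ bits.

## IV. Consequences

We now take identical nodes with white regressors, so that $R(t)=sI$ for a fixed signal-to-noise ratio $s>0$, and let $N/M$ converge to $\alpha$. Then $\Gamma(t)=\gamma(t)I$, the optimal MSD is $1/\gamma(t)$, and
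$$\gamma(t)=1+\alpha\int_{(t-1)_+}^t\nu(x)f(\gamma(x))\,dx,\qquad f(g)\triangleq\frac{sg}{s+g}.\tag{24}$$

### A. Incremental LMS and Centralized Estimation

Let $\nu_i=i$. An LMS update with step size $\mu$ changes the MSD from $\eta$ to
$$\eta-\frac sM\Big[2\mu\eta-\mu^2\big(1+s\eta(1+2/M)\big)\Big].$$
This is nondecreasing in $\eta$, so the best deterministic step sizes minimize it at every update. Each update then increases $1/\eta$ by $f(1/\eta)/M+O(M^{-2})$. Started from zero, tuned incremental LMS therefore has limiting MSD $1/\gamma_{\rm L}(t)$, where
$$\gamma_{\rm L}(t)=1+\alpha\int_0^tf(\gamma_{\rm L}(x))\,dx.\tag{25}$$

By time $t$, the message has passed $Nt$ samples. By Lemma 2 with $B=I$, the centralized conditional mean based on these samples has limiting MSD $1/\gamma_{\rm c}(t)$, where
$$\gamma_{\rm c}(t)=1+\alpha t\,f(\gamma_{\rm c}(t)).\tag{26}$$

Equation (24) can be rewritten as
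$$\gamma(t)=1+\alpha\int_0^tf\big(\gamma(x+\lfloor t-x\rfloor)\big)\,dx.\tag{27}$$
The three equations differ only in when a sample is valued. LMS values it on arrival, the centralized estimator values it at the present time, and the optimal ring values it at the latest visit to its node.

By Lemma 1 and (23), $\gamma$ is nondecreasing. Since $f$ is positive and increasing, (27) shows that $\gamma$ is strictly increasing.

The argument of $\gamma$ in (27) lies between $x$ and $t$. Replacing it by $x$ and applying Gronwall's comparison gives $\gamma\ge\gamma_{\rm L}$. There is equality for $t\le1$, where (25) and (27) coincide, and strict inequality for $t>1$. Replacing the argument by $t$ gives $\gamma(t)<1+\alpha tf(\gamma(t))$. Since $(1+\alpha tf(g))/g$ is strictly decreasing in $g$, it follows that $\gamma(t)<\gamma_{\rm c}(t)$.

*Corollary 1:* Under the assumptions of Theorem 1, with $R(t)=sI$ and $\nu_i=i$,
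$$\gamma_{\rm L}(t)=\gamma(t)<\gamma_{\rm c}(t)\quad(0<t\le1),\qquad\gamma_{\rm L}(t)<\gamma(t)<\gamma_{\rm c}(t)\quad(t>1).$$
In particular, attaining the centralized MSD at any fixed time $t>0$ requires $\Omega(M^2)$ bits per link.

Passing the normal equations attains the centralized MSD with $O(M^2)$ scalars, so the quadratic order is the right one.

As an example, take $\alpha=1$ and let $s\to\infty$, so that $f(g)\to g$. Solving (24) interval by interval gives $\gamma(1)=e$, $\gamma(2)=e+(e-1)e^2$, and $\gamma(3)\simeq248.6$, while $\gamma_{\rm L}(t)=e^t$.

| Cycles completed | 1 | 2 | 3 |
|---|---|---|---|
| MSD of tuned incremental LMS | −4.3 dB | −8.7 dB | −13.0 dB |
| Optimal MSD with $o(M^2)$ bits | −4.3 dB | −11.9 dB | −24.0 dB |

In the same limit, the centralized MSD is already zero after one cycle.

### B. Cycles Needed for Least Squares

Now let $\nu_i=1$ and $\alpha>1$. Let $\theta>0$ solve $\theta=\alpha(1-e^{-\theta})$. Since $\theta/(1-e^{-\theta})\ge1+\theta/2$, we have $\theta\le2(\alpha-1)$.

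The increasing function $\bar\gamma(t)=(\alpha e^{\theta t}-1)/(\alpha-1)$ satisfies $\bar\gamma(t)=1+\alpha\int_{t-1}^t\bar\gamma$ for all real $t$. Its integral over $[-1,0]$ is zero, so its integral over $[t-1,0]$ is nonnegative for $0\le t\le1$. Hence $\bar\gamma(t)\ge1+\alpha\int_{(t-1)_+}^t\bar\gamma$ for $t\ge0$. Because $f(g)\le g$, comparison with (24) gives $\gamma\le\bar\gamma$. For every $s$, therefore,
$$1/\gamma(T)\ge(1-1/\alpha)\,e^{-2(\alpha-1)T}.\tag{28}$$

Let $U$ and $d$ now collect the data of all nodes, and let $\hat w=(U^TU)^{-1}U^Td$. Call a strategy a *$(\kappa,\epsilon)$-solver* if its final estimate satisfies $E\|\psi-\hat w\|^2\le\epsilon\|\hat w\|^2$ on every input for which $U^TU$ has condition number at most $\kappa$. Here the expectation is over the strategy's random numbers only.

Put $\alpha_\kappa=((\sqrt\kappa+1)/(\sqrt\kappa-1))^2$, and run such a solver on model (1) with $\alpha>\alpha_\kappa$. The extreme singular values of $U$ tend to $\sqrt s(\sqrt\alpha\pm1)$ [23]. The input is thus admissible with probability tending to one. Also,
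$$M^{-1}E\|\hat w-w\|^2=\frac{M}{s(N-M-1)}\to\frac1{s(\alpha-1)}.$$

Project $\psi$ onto the ball of radius $2\sqrt M$. This does not increase its distance from $w$ when $\|w\|\le2\sqrt M$, and it makes the exceptional events contribute $o(1)$ to the MSD. The limiting MSD is then at most $\epsilon+O(s^{-1/2})$.

Apply Theorem 1 and (28), let $s\to\infty$, and then let $\alpha\downarrow\alpha_\kappa$. Since $\alpha_\kappa-1=4\sqrt\kappa/(\sqrt\kappa-1)^2$ and $1-1/\alpha_\kappa\ge1/\sqrt\kappa$, we obtain the following.

*Corollary 2:* Fix $\kappa>1$, $\epsilon>0$, and $T$. Suppose that for each fixed $\alpha>1$ and all large $M$, the ring with $\lceil\alpha M\rceil$ nodes and one equation per node has a $T$-cycle $(\kappa,\epsilon)$-solver using $o(M^2)$ bits per link. Then
$$T\ge\frac{(\sqrt\kappa-1)^2}{8\sqrt\kappa}\,\ln\frac1{\epsilon\sqrt\kappa}.\tag{29}$$

In exact arithmetic, conjugate gradients needs at most $2+\frac14\sqrt\kappa\ln(4\kappa/\epsilon)$ cycles with $O(M)$ scalars per link. As $\epsilon\to0$ and then $\kappa\to\infty$, the ratio of this count to (29) tends to two.

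A streaming algorithm with $K$ bits of memory between equations is a $K$-bit strategy, so (29) also bounds its number of passes.

The same order of lower bound holds for just two machines. For $L=2$ and $1<\alpha<2$, (9) gives $\gamma_q^\star\le1+\frac\alpha2(\gamma_q^\star+\gamma_{q-1}^\star)$ in the limit. Hence $\gamma_q^\star+1/(\alpha-1)$ grows by at most the factor $\alpha/(2-\alpha)$ per message, and Proposition 1 can replace Theorem 1 above.

## V. Remarks and Future Work

Theorem 1 is asymptotic. The proof gives no useful rate in $M$, and it does not let $T$, $\kappa$, or $1/\epsilon$ grow with $M$ at a specified rate.

The optimal strategy uses the data statistics and stores past samples, which the algorithm of [1] does not. With white regressors it needs $O(M)$ operations per stored sample and cycle. With colored regressors it also needs matrix–vector products. The lower bound applies equally to strategies that have fewer resources.

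The independence of the regressors is used throughout, so tapped delay lines are not covered. Neither are drifting parameters or non-Gaussian priors. Lemma 3 needs only that the arcs' data be independent given the parameter, and Lemma 4 concerns a single arc. Neither uses the ring, so they may also help to find the corresponding limit for diffusion networks.

## Appendix A
## Proof of Lemma 1

Call the samples that one arc acquires in one cycle a *block*, ignoring empty blocks. A block has $n=aM$ samples, with $a$ bounded away from zero. Number the steps in which it takes part by $r=1,2,\dots$. Let $\Gamma_r$, $\psi_r$, and $\beta_r=1/(1+\tau_r)$ be the values used in step $r$, and let $e_r\in\mathbb R^n$ be the result of (3). Quantities with index $r\le0$ are zero. The block contributes $ab_r$ to $\Delta$, where $b_r=\beta_r-\beta_{r-1}$.

*Positivity.* We have $b_1\ge1/(1+C)$. By induction over the steps of the network, $\Gamma$ is nondecreasing and $\Gamma_r\succeq\Gamma_{r-1}+ab_{r-1}R$. Differentiating the inverse along the segment from $\Gamma_{r-1}$ to $\Gamma_{r-1}+ab_{r-1}R$ gives
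$$\tau_{r-1}-\tau_r\ge\frac{ab_{r-1}\operatorname{Tr}R^2}{M\|\Gamma_r\|^2}.$$
The norms $\|\Gamma_r\|$ are bounded, and $\operatorname{Tr}R^2\ge M/C^2$. Hence each $b_r$ is bounded below by a positive constant.

*Reformulation.* After division by $\sqrt M$, every vector in the recursion has bounded moments of all orders. This follows from the corresponding bounds for Gaussian vectors and matrix norms. It therefore suffices to prove the relations $\approx$ in probability.

Stack the block's $\bar u_j$ and noises into $\bar U$ and $v$. The $n\times(M+1)$ matrix $A=[\bar U,\ v/\sqrt M]$ has independent $\mathcal N(0,1/M)$ entries. With
$$p_r=\beta_r\,\mathrm{col}\{R^{1/2}(w-\psi_r),\sqrt M\},$$
the update reads $e_r=Ap_r+(1-\beta_r)e_{r-1}$. Write $\dot p_r=p_r-p_{r-1}$ and $\dot e_r=e_r-e_{r-1}$. We prove that
$$\dot e_r\approx\sqrt{b_r}\,g_r,\qquad A^T\dot e_r\approx a\,\dot p_r+\sqrt{ab_r}\,\xi_r.\tag{30}$$
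Here $g_r$ and $\xi_r$ are standard Gaussian vectors, each independent of the *history* at the time it is introduced. The history consists of $w$, the matrices of all other blocks, the earlier products $A\dot p_j$ and $A^T\dot e_j$, and all earlier auxiliary Gaussian vectors.

The first $M$ coordinates of the second relation show that the block contributes approximately $ab_rR^{1/2}w+\sqrt{ab_r}\,\xi_r$ to $y^\circ$, with $\xi_r$ truncated to those coordinates. Summing over the arc's blocks gives (5), and then (4) gives (6). We may thus proceed by induction over the steps, treating the blocks within a step in any fixed order.

*Inner products.* The Gaussian vectors in (6) at two different times have cross-covariance equal to the later $\Gamma^{-1}$. Concentration of Gaussian quadratic forms gives $p_j^Tp_r/M=\beta_j+o(1)$ for $j\le r$. The $\dot p_j$ are therefore asymptotically orthogonal, with $\|\dot p_j\|^2/M=b_j+o(1)$. In the same way, using $\beta_r\tau_r=1-\beta_r$,
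$$\xi_j^Tp_r/M=-(1-\beta_r)\sqrt{ab_j}\;\mathbf 1\{j<r\}+o(1).\tag{31}$$

*Conditioning.* The recursion accesses $A$ only through the products $A\dot p_j$ and $A^T\dot e_j$, and each vector multiplied is determined by the preceding history. Let $Q_p$ and $Q_e$ project onto the spans of the vectors already multiplied on the right and on the left. Given the history, $AQ_p$ and $Q_eA$ are known. The remaining part $(I-Q_e)A(I-Q_p)$ is distributed as the same projection of an independent copy of $A$ [17], [18]. Since $Q_p$ and $Q_e$ have bounded rank, we can complete the resulting projected Gaussian vectors to standard ones by adding independent components of negligible norm.

Because $Q_p\dot p_r\approx0$, the induction hypothesis and (31) give
$$\begin{aligned}A\dot p_r&\approx\sqrt{b_r}\,g_r+\sum_{j<r}\dot e_j\,\frac{(A^T\dot e_j)^T\dot p_r}{aMb_j}\\&\approx\sqrt{b_r}\,g_r-(1-\beta_r)e_{r-1}+(1-\beta_{r-1})e_{r-2}.\end{aligned}\tag{32}$$
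Substituting in the update for $e_r$ yields the first relation in (30).

Next, $Q_e\dot e_r\approx0$ because $g_r$ is fresh. Conditioning once more gives
$$A^T\dot e_r\approx\sqrt{ab_r}\,\xi_r+\sum_{j\le r}\dot p_j\,\frac{(A\dot p_j)^T\dot e_r}{Mb_j}.$$
The coefficients with $j<r$ tend to zero, again because $g_r$ is fresh. By (32), the coefficient with $j=r$ is $a+o(1)$. This proves the second relation in (30). ∎

## Appendix B
## Proof of Lemma 2

We have $0\le F\le\|R\|$. Differentiating, and using $aR/(1+x)\preceq B+aR/(1+x)$, gives $0\le F'(x)\le F(x)/(1+x)$. The derivative of $\ln(1+F)$ with respect to $\ln(1+x)$ is therefore at most $\|R\|/(1+\|R\|)$. This proves the contraction property.

Let $P_j$ be $P$ with row $u_j$ omitted. Then $P_j-P$ has rank at most one and norm at most one. By the Efron–Stein inequality, $M^{-1}\operatorname{Tr}\Sigma P$ has variance $O(1/M)$.

Put $\hat\tau=M^{-1}E\operatorname{Tr}RP$ and $\hat\Gamma=B+aR/(1+\hat\tau)$. The resolvent identity and the matrix inversion lemma give
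$$\operatorname{Tr}\Sigma(P-\hat\Gamma^{-1})=\sum_{j=1}^n\left[\frac{M^{-1}\operatorname{Tr}(R\hat\Gamma^{-1}\Sigma P)}{1+\hat\tau}-\frac{u_j\hat\Gamma^{-1}\Sigma P_ju_j^T}{1+u_jP_ju_j^T}\right].$$
For $H$ of bounded norm and independent of $u_j$, the quadratic form $u_jHu_j^T$ differs from $M^{-1}\operatorname{Tr}RH$ by $O(M^{-1/2})$ in $L^2$. Each bracket is thus $O(M^{-1/2})$ in $L^2$. Taking $\Sigma=R$ gives $\hat\tau=F(\hat\tau)+o(1)$, so $\hat\tau=\tau+o(1)$ by contraction. This proves (7), uniformly for bounded $a$.

For (8), add the rows one at a time, and write $\tau(a)$ for the fixed point at ratio $a$. By the determinant lemma and (7), row $j+1$ increases the expected log-determinant by $\ln(1+\tau(j/M))+o(1)$. Now consider
$$\Phi(a,\beta)=M^{-1}\ln\det(B+a\beta R)-a\ln\beta-a(1-\beta).$$
At $\beta=1/(1+\tau(a))$, we have $\partial_\beta\Phi=0$ and $\partial_a\Phi=\ln(1+\tau(a))$. Summing the increments and comparing with the integral over $a$ gives
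$$M^{-1}E\ln\det P^{-1}=\Phi\big(a,1/(1+\tau)\big)+o(1),$$
which is (8). ∎
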